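# ON PRECONDITIONING GENERAL POSITIVE DEFINITE MATRICES ON THREE-DIMENSIONAL MESHES IN EXACT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Axelsson showed that SSOR preconditioning lowers the work of the conjugate gradient method, for a sparse matrix of order $N$ and condition number at most $\kappa$, from $O(N\kappa^{1/2})$ to $O(N\kappa^{1/4})$ per digit. His result requires an inequality on the triangular part of the matrix. We drop this inequality for all Hermitian positive definite matrices that couple only neighbouring cells of a three-dimensional lattice, with a bounded number of unknowns per cell. A different preconditioner gives the same count $O(N\kappa^{1/4})$ per digit, after a randomized set-up of expected cost $O(N\kappa)$. With the set-up included, an expected $O(N\kappa^{2/5})$ operations per digit suffice. The recent bound $9/4$ for the exponent of matrix multiplication lowers $2/5$ to any number above $3/8$. To our knowledge, no exponent below $1/2$ was known for this class. All counts refer to exact arithmetic, and numerical stability is not claimed.

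## CONTENTS

1. Introduction
2. Classical methods for mesh problems
3. A marching process
4. On the inversion of the reduced matrix
5. The cost of the set-up
6. Preconditioning
7. Convergence acceleration
8. Discretized problems in three dimensions

References

## 1. INTRODUCTION

Difference and finite element methods in three dimensions lead to systems $Au=f$ in which each unknown is coupled only to unknowns nearby. We call a matrix $A=[a_{ij}]$ of order $N$ a *mesh matrix* if each index $i$ has a given position $p(i)\in\mathbb Z^3$, at most $b$ indices share a position, and

$$a_{ij}=0\qquad\text{if }\|p(i)-p(j)\|_\infty>1 .$$

A row then has at most $q=27b$ non-zero elements. The occupied positions may form any set, and the number $b$ is regarded as fixed.

Let $A=D+L+L^*$ be Hermitian positive definite, with $D$ diagonal and $L$ strictly lower triangular. Suppose that we know a number $\kappa$ such that

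$$(Dx,x)\le\kappa\,(Ax,x)\qquad\forall x. \tag{i}$$

Any upper bound for the spectral condition number $\kappa(A)$ will do. Axelsson [1] proved that if also

$$(LD^{-1}L^*x,x)-\tfrac14(Dx,x)\le K(Ax,x)\qquad\forall x, \tag{ii}$$

then the SSOR matrix $C$, with a suitable relaxation parameter, satisfies

$$\kappa(C^{-1}A)\le\sqrt{(1+2K)\kappa/2}+\tfrac12 .$$

For bounded $K$, conjugate gradient acceleration thus costs $O(N\kappa^{1/4})$ operations per digit. Condition (i) only measures the conditioning. Condition (ii) with bounded $K$ is a strong restriction, which is verified in [1] for a scalar elliptic equation with smooth coefficients.

Our aim is to do without (ii). For every positive definite mesh matrix and every integer $\ell\ge1$, we construct a preconditioner that lowers the condition number to $O(1+\kappa/\ell^2)$ and is applied in $O(N\ell^{1/2})$ operations. Two consequences are proved in Theorem 3.

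- After a set-up of expected cost $O(N\kappa)$, each right-hand side needs $O(N\kappa^{1/4})$ operations per digit. This is Axelsson's count, without his hypothesis.
- A single system, set-up included, needs an expected $O(N\kappa^{2/5})$ operations per digit. With the matrix multiplication bound of [23], the exponent may be any number above $3/8$.

We count exact arithmetic operations, square roots and comparisons at unit cost. The set-up draws random integers. Only its running time is affected by chance: the preconditioner it returns always satisfies the stated bounds. The handling of indices fits within the same counts if the coordinates are bounded by a fixed power of $N$. We make no claim about rounding errors or bit complexity (see Section 8).

## 2. CLASSICAL METHODS FOR MESH PROBLEMS

The conjugate gradient method of Hestenes and Stiefel [2], with diagonal scaling, needs $O(N\kappa^{1/2})$ operations per digit for any positive definite mesh matrix.

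Without (ii), SSOR need not improve the order of the condition number, whatever the ordering and the parameter. To see this, take a cycle of even length $N\ge4$, with edge weights alternately 1 and 2. Let $A$ be its Laplacian plus $\gamma I$, $\gamma>0$. This is a mesh matrix with $\kappa(A)=(6+\gamma)/\gamma$. In any ordering, the SSOR form $(Cx,x)$ is a constant multiple of $\|(tI+L^*)x\|^2$ for some $t>0$. At the first unit vector this square equals $t^2$. For the vector $\mathbf 1$ of ones, the components of $-L^*\mathbf 1$ are integers with mean $3/2$, so

$$\|(tI+L^*)\mathbf 1\|^2\ge N\left[(t-\tfrac32)^2+\tfrac14\right]\ge Nt^2/10 .$$

Comparing the two Rayleigh quotients gives $\kappa(C^{-1}A)\ge(3+\gamma)/(10\gamma)\ge\kappa(A)/20$.

Other methods replace (ii) by different assumptions on the elements. The modified factorizations of Dupont, Kendall and Rachford [3] and Gustafsson [4] attain the square root of the condition number for classes of M-matrices. Multigrid methods have linear cost when smoothing and approximation properties hold [5]. For diagonally dominant matrices, nearly linear cost was reached by Spielman and Teng [6] and lowered by Jambulapati and Sidford [7]. Kyng, Peng, Schwieterman and Zhang [8] treat certain well-shaped trusses. None of these results covers all positive definite mesh matrices.

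Nested dissection, due to George [9] and to Lipton, Rose and Tarjan [10], does cover them. However, its factors for a cube of $r$ unknowns contain of the order of $r^{4/3}$ elements. Suppose that they are used in an overlapping Schwarz method [11] with cubes of side $\ell$. The bound on the number of iterations is then divided by $\ell$, but the work per iteration is multiplied by $r^{1/3}\sim\ell$. In three dimensions the two effects cancel, and we are back at $N\kappa^{1/2}$ even if the factorization is free. We therefore need a local solver that costs less than $r^{4/3}$.

Two older devices will be combined for this purpose. *Marching* methods (Bank and Rose [12], Ehrlich [13]) express all unknowns through those of one cross-section, by a triangular sweep. They leave a dense system of order $r^{2/3}$, whose inverse again has $r^{4/3}$ elements. Eberly, Giesbrecht, Giorgi, Storjohann and Villard [14, 15] represent the inverse of a matrix through two block Krylov matrices and a block Hankel matrix. For a sparse matrix of order $r$, this representation is applied in about $r^{3/2}$ operations.

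Neither device suffices alone. But the dense matrix left by marching can be multiplied by a vector in $O(r)$ operations, so its Krylov representation costs only $O(r^{7/6})$. Our contribution is this combination, a marching order that makes it work for arbitrary elements and regions, and the resulting bounds in terms of $\kappa$.

## 3. A MARCHING PROCESS

In Sections 3–5, $F=[f_{ij}]$ is a Hermitian mesh matrix of order $r$, with index set $X_0$. We assume $F\ge\sigma I$ for a known $\sigma>0$. Inequalities between Hermitian matrices refer to their quadratic forms.

**Separators.** We begin with a standard geometric argument (cf. [16]). Let $X\subseteq X_0$ have $t\ge1$ elements. For $k=1,2,3$, let $c_k^-$ be the least integer such that at least $t/12$ elements of $X$ have $p_k\le c_k^-$. Let $c_k^+$ be the greatest integer such that at least $t/12$ have $p_k\ge c_k^+$.

More than $t/2$ elements lie in the box $\prod_k[c_k^-,c_k^+]$. Hence one of the three intervals contains at least $(t/2b)^{1/3}$ integers. One of the corresponding coordinate planes therefore splits $X$ into the set $S$ on the plane and the sets $X_1,X_2$ on its two sides, with

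$$|S|\le(2b)^{1/3}t^{2/3},\qquad |X_1|,|X_2|\le\tfrac{11}{12}\,t .$$

The sets $X_1$ and $X_2$ are not coupled by $F$. Starting from $X_0$ and splitting until the sets are empty, we get a tree with $d=O(\log 2r)$ levels. It is found by sorting, in $O(r\log^2 2r)$ operations.

**The marching order.** For each set $X$ of the tree we construct an ordered list $\mathcal L(X)$ of pairs (row, column) with indices in $X$. No row and no column is used twice. The unused rows and columns are called *free in $X$*, and there are $w(X)$ of each. The list will have the following property.

> (P) If $(i,j)\in\mathcal L(X)$ and $f_{ik}\ne0$ with $k\in X$, then column $k$ is free in $X$ or belongs to an earlier pair.

For the empty set the list is empty. Otherwise, pair $\min\{w(X_1),w(X_2)\}$ free rows of $X_1$ with equally many free columns of $X_2$, in any way, and call this list $\Lambda$. Let $\mathcal L(X)$ consist of $\mathcal L(X_1)$, $\Lambda$ and $\mathcal L(X_2)$, in this order. The rows and columns of $S$ remain free.

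To verify (P), note that the columns of $S$ and the free columns of $X_1$ are free in $X$.

- For a pair of $\mathcal L(X_1)$, (P) follows by induction, since its row has no elements in $X_2$.
- A row of $\Lambda$ has, within $X$, elements only in $S\cup X_1$. All these columns are free or already used.
- For a pair of $\mathcal L(X_2)$, (P) follows by induction, since each free column of $X_2$ is either free in $X$ or used in $\Lambda$.

Furthermore $w(X)=|S|+\max\{w(X_1),w(X_2)\}$. Summing a geometric series, we get

$$w(X)\le c\,|X|^{2/3}, \tag{1}$$

where $c$ depends only on $b$.

Let $m$ be the power of two in $[r^{1/6},2r^{1/6})$, and put $s=\lceil w(X_0)/m\rceil$ and $w=ms$. Then

$$m=O(r^{1/6}),\qquad s=O(r^{1/2}),\qquad w=O(r^{2/3}). \tag{2}$$

Extend $F$ to $\hat F=F\oplus\sigma I$ by $w-w(X_0)<m$ new indices, whose rows and columns are declared free. Order the columns with the free ones first, followed by the paired ones in the order of the list. Order the rows with the paired ones first, in the order of the list, followed by the free ones. By (P), $\hat F$ takes the form

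$$\begin{bmatrix}F_{11}&T\\F_{21}&F_{22}\end{bmatrix},$$

where $T$ is strictly lower triangular and $F_{21}$ has order $w$.

**The perturbation.** The matrix $T$ has no pivots. Since only a preconditioner is wanted, we may supply them ourselves. Let $Z$ be the block shift of order $w$, with $m\times m$ blocks of order $s$, where $Z_{i+1,i}=I$ and all other blocks vanish. The matrix $P=2I+Z+Z^T$ is positive definite, and $\|P\|\le4$. Let $E$ be the matrix which, in the above orderings, is

$$\begin{bmatrix}0&\delta I\\ \eta P&0\end{bmatrix},\qquad \delta=\sigma/3,\quad 0<\eta\le\delta/4 .$$

The number $\eta$ is chosen later. Permutations preserve the spectral norm, so $\|E\|\le\sigma/3$. In the original ordering we thus have $\|\hat F^{-1/2}E\hat F^{-1/2}\|\le\frac13$. By the Neumann series, $\hat F+E$ is non-singular and

$$\|\hat F^{1/2}(\hat F+E)^{-1}\hat F^{1/2}-I\|\le\tfrac12 .$$

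Let $W$ be the Hermitian part of $(\hat F+E)^{-1}$, restricted to the indices of $X_0$. Then

$$\tfrac12F^{-1}\le W\le\tfrac32F^{-1}. \tag{3}$$

Put $T_\delta=\delta I+T$, and define the *reduced matrix*

$$G=G_0+\eta P,\qquad G_0=F_{21}-F_{22}T_\delta^{-1}F_{11}. \tag{4}$$

The system $(\hat F+E)x=y$ is equivalent to

$$Gx_1=y_2-F_{22}T_\delta^{-1}y_1,\qquad x_2=T_\delta^{-1}(y_1-F_{11}x_1).$$

Each occurrence of $T_\delta^{-1}$ is a sparse triangular sweep. The adjoint system is treated in the same way. We have proved the following.

**Lemma 1.** *For $0<\eta\le\delta/4$ the matrix $G$ is non-singular, and a product of $G$ or $G^*$ by a vector costs $O(r)$ operations. The matrix $W$ satisfies (3). A product by $W$ costs $O(r)$ operations, together with one product by $G^{-1}$ and one by $(G^{-1})^*$.*

## 4. ON THE INVERSION OF THE REDUCED MATRIX

Let $V$ consist of the first $s$ columns of the unit matrix of order $w$. Put

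$$g_k=V^TG^{k+1}V,\qquad H_k=[g_{i+j}]_{i,j=0}^{k-1},\qquad H=H_m .$$

Let $K_R=[V,GV,\dots,G^{m-1}V]$, and let $K_L$ have the block rows $V^TG^i$, $0\le i<m$. Both are square, and $H=K_LGK_R$. If $H$ is non-singular, we obtain the factorization of [14, 15],

$$G^{-1}=K_RH^{-1}K_L . \tag{5}$$

The matrices $K_L$ and $K_R$ are not stored. A product by either of them requires $m-1$ products by $G$, with Horner's rule in the case of $K_R$. It therefore costs $O(mr)$ operations, and the same holds for the adjoints.

**Non-singularity.** The term $\eta P$ in (4) serves to make $H$ non-singular. (Peng and Vempala [17] use a small random perturbation for a similar purpose.) Regard $\eta$ as a variable. Divide block row $i$ of $H_k$ by $\eta^{i+1}$ and block column $j$ by $\eta^j$. As $\eta\to\infty$, the result tends to $U_k^TPU_k$, where

$$U_k=[V,PV,\dots,P^{k-1}V].$$

For $k\le m$, the first $k$ block rows of $U_k$ form a unit upper triangular matrix. The limit is therefore positive definite, and $\det H_k$ is a polynomial in $\eta$ of degree exactly $sk^2$. Hence $H_1,\dots,H_m$ are all non-singular, except for at most $sm^3$ values of $\eta$.

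**A formula for $H^{-1}$.** We next derive a known inversion formula (Labahn, Choi and Cabay [18]). Let $Y=H^{-1}$, and let $e$ be the last block column of the unit matrix. Let $h$ be the block column, and $h'$ the block row, with blocks $g_m,\dots,g_{2m-1}$. Both $HZ+he^T$ and $Z^TH+eh'$ equal $[g_{i+j+1}]$. Multiplying by $Y$ on both sides gives

$$ZY-YZ^T=(Ye)(h'Y)-(Yh)(e^TY).$$

For $0\le i<m$ define

$$u_i=-(Yh)_i,\qquad v_i=Y_{i,m-1},\qquad u_i'=-(h'Y)_i,\qquad v_i'=Y_{m-1,i}.$$

Put $u_m=I$, and let all other blocks with indices out of range be zero. Then

$$Y_{i-1,j}-Y_{i,j-1}=u_iv_j'-v_iu_j',\qquad i\ge0,\quad 0\le j<m .$$

For $i<m$ this is the preceding identity, and for $i\ge m$ it holds by definition. Summation along an antidiagonal yields

$$Y_{ij}=\sum_{k=0}^{j}\left(u_{i+k+1}v'_{j-k}-v_{i+k+1}u'_{j-k}\right). \tag{6}$$

A product by $Y$ or $Y^*$ thus consists of four block convolutions of length $O(m)$. We store the discrete Fourier transforms of the coefficient sequences. The product then costs $O(ms^2+sm\log 2m)$ operations.

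**Computation of the coefficients.** Let $\theta>2$ be such that matrices of any order $t$ can be multiplied in $O(t^\theta)$ operations. A matrix $\Delta$ can then be inverted, or found to be singular, at the same cost, by recursive block elimination in $\Delta^*\Delta$ [19]. We use a block form of the familiar doubling method (cf. Brent, Gustavson and Yun [20]).

For a matrix polynomial $Q(z)=\sum_jQ^{(j)}z^j$, define its moments by $\langle Q\rangle_i=\sum_jg_{i+j}Q^{(j)}$. If $H_k$ is non-singular, there is a unique monic $Q_k$ of degree $k$ with $\langle Q_k\rangle_i=0$ for $0\le i<k$. We start from $Q_0=I$ and $Q_{-1}=0$.

The matrix $\Delta_k=\langle Q_k\rangle_k$ is the Schur complement of $H_k$ in $H_{k+1}$, with $\Delta_0=H_1$. It is therefore singular exactly when $H_{k+1}$ is. By their definitions, the $u_i$ are the coefficients of $Q_m$, and the $v_i$ are those of $Q_{m-1}\Delta_{m-1}^{-1}$. The $u_i'$ and $v_i'$ are the transposes of the corresponding coefficients for the sequence $g_k^T$.

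Since $\langle zQ\rangle_i=\langle Q\rangle_{i+1}$, a check of the moments $0,\dots,k$ gives

$$[Q_{k+1},Q_k]=[Q_k,Q_{k-1}]\,\Theta_k,\qquad
\Theta_k=\begin{bmatrix}zI-\alpha_k&I\\-\beta_k&0\end{bmatrix},$$

where $\beta_0=0$, $\beta_k=\Delta_{k-1}^{-1}\Delta_k$ for $k\ge1$, and

$$\alpha_k=\Delta_k^{-1}\left(\langle Q_k\rangle_{k+1}-\langle Q_{k-1}\rangle_k\,\beta_k\right).$$

Let $t$ be a power of two. The product $\Theta_{k,t}=\Theta_k\cdots\Theta_{k+t-1}$ has degree at most $t$. We compute it from the moments of $[Q_k,Q_{k-1}]$ with indices $\max(k-1,0),\dots,k+2t-1$. For $t=1$ the formulas above do this. To get $\Theta_{k,2t}$, first compute $\Theta_{k,t}$ recursively. Then form

$$\langle[Q_{k+t},Q_{k+t-1}]\rangle_i=\sum_{j=0}^t\langle[Q_k,Q_{k-1}]\rangle_{i+j}\,\Theta_{k,t}^{(j)},
\qquad k+t-1\le i\le k+3t-1 .$$

Only moments up to index $k+4t-1$ occur on the right, and these are available. Finally compute $\Theta_{k+t,t}$ recursively and multiply the two factors.

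With Fourier transforms, the work outside the two recursive calls is $O(s^\theta t+s^2t\log 2t)$. Hence $[Q_m,Q_{m-1}]=[I,0]\,\Theta_{0,m}$ is obtained from $g_0,\dots,g_{2m-1}$ in $O(s^\theta m\log^2 2m)$ operations, unless a singular $\Delta_k$ with $k<m$ is met. By (2), both $mr$ and $ms^2$ are $O(r^{7/6})$. This proves the next lemma.

**Lemma 2.** *Given $g_0,\dots,g_{2m-1}$, the above process takes $O(s^\theta m\log^2 2m)$ operations. It either reports failure, which happens for at most $sm^3$ values of $\eta$, or returns $O(r^{7/6})$ numbers with which $G^{-1}$ and $(G^{-1})^*$ can be applied in $O(r^{7/6})$ operations.*

## 5. THE COST OF THE SET-UP

Choose $\eta$ uniformly among the numbers $j\delta/(8sm^3)$, $1\le j\le2sm^3$, and repeat in case of failure. The expected number of trials is at most two. It remains to compute the blocks $g_k$.

The direct way is to multiply the $s$ columns of $V$ by $G$, $2m$ times. This costs $O(msr)=O(r^{5/3})$ operations. With Strassen's value $\theta=\log_27$ [19], the work in Lemma 2 is of lower order.

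With faster matrix multiplication it pays to form $G_0$ explicitly. This can be done along the tree of Section 3, because the pairs were chosen to respect that tree.

For a set $X$ of the tree, let $\mathcal G(X)$ be the directed graph whose vertices are the rows and the columns of $X$. It has an arc of weight $f_{ij}$ from column $j$ to row $i$ whenever $f_{ij}\neq0$. It also has an arc of weight $-1/\delta$ from row $i$ to column $j$ for each $(i,j)\in\mathcal L(X)$. By (P), this graph has no cycles. The weight of a path is the product of the weights of its arcs. The finite expansion

$$G_0=F_{21}+\sum_{k\ge0}(-1/\delta)^{k+1}F_{22}T^kF_{11}$$

shows that, apart from the appended block $\sigma I$, each element of $G_0$ is the total weight of the paths in $\mathcal G(X_0)$ from a free column to a free row.

Call a vertex of $\mathcal G(X)$ a *port* if it is free in $X$, or if its index is coupled by $F$ to an index outside $X$. Let $\pi(X)$ be the number of ports. Let $\Phi(X)$ be the matrix of total path weights between ports, paths of length zero included.

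Divide $\mathcal G(X)$ into four stages: the columns of $S$, then $\mathcal G(X_1)$, then $\mathcal G(X_2)$, then the rows of $S$. Every arc between different stages goes forward, and any end of it in $\mathcal G(X_i)$ is a port of $X_i$. A port of $X$ lying in $\mathcal G(X_i)$ is also a port of $X_i$. Let $\Psi$ contain the weights of the arcs between stages, and put

$$\Phi'=\operatorname{diag}\bigl(I,\Phi(X_1),\Phi(X_2),I\bigr).$$

A path changes stage at most three times, so $\Phi(X)$ is a submatrix of $\sum_{k=0}^3\Phi'(\Psi\Phi')^k$. These matrices have order $2|S|+\pi(X_1)+\pi(X_2)$, and $2|S|\le\pi(X)$. Thus all the $\Phi(X)$ are found in $O(\sum_X\pi(X)^\theta)$ operations.

To bound this sum, note that an index outside $X$ which is coupled to $X$ lies in the separator of a proper ancestor $X'$ of $X$. Let $n(X,X')$ be the number of indices of $X$ coupled to that separator. Then

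$$\pi(X)\le2w(X)+2\sum_{X'}n(X,X'),$$

with at most $d$ terms on the right. The sets on one level are disjoint. For fixed $X'$, the sum of $n(X,X')$ over one level is therefore at most $q\,w(X')$. Using (1) and $2\theta/3\ge1$, we get

$$\sum_X\pi(X)^\theta\le(2d)^\theta(1+dq^\theta)\sum_Xw(X)^\theta
\le(2d)^\theta(1+dq^\theta)\,d\,c^\theta r^{2\theta/3}.$$

Once $G$ is known explicitly, we use repeated squaring as in Keller-Gehrig [21]. The second half of $[V,GV,\dots,G^{2k-1}V]$ is $G^k$ times the first half. Hence $g_0,\dots,g_{2m-1}$ are obtained from $O(\log 2m)$ products of order $O(w)$. Also $s^\theta m\le w^\theta$. The whole set-up therefore costs $O(r^{2\theta/3})$ times a power of $\log 2r$.

Let $\omega_0$ be the exponent of matrix multiplication over $\mathbb C$, that is, the infimum of the possible $\theta$. From now on we fix a number $\tau$ with

$$2\omega_0-3<\tau\le2 . \tag{7}$$

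The bound $\omega_0<2.37134$ of Alman et al. [22] admits $\tau=1.743$. The recent bound $\omega_0\le9/4$ [23] admits every $\tau$ in $(3/2,2]$. Taking $\omega_0<\theta<(\tau+3)/2$ absorbs the logarithms, and Lemmas 1 and 2 give the following result.

**Theorem 1.** *Let $F$ be a Hermitian mesh matrix of order $r$ with $F\ge\sigma I$, where $\sigma>0$ is known. In an expected $O(r^{1+\tau/3})$ exact operations one can construct a Hermitian matrix $W$ with $\frac12F^{-1}\le W\le\frac32F^{-1}$. It is represented by $O(r^{7/6})$ numbers and applied in $O(r^{7/6})$ operations. The constants depend only on $b$ and $\tau$. For $\tau=2$, Strassen's multiplication suffices.*

## 6. PRECONDITIONING

We return to a positive definite mesh matrix $A$ satisfying (i). After replacing $A$ by $D^{-1/2}AD^{-1/2}$, we may assume that $D=I$. Then $|a_{ij}|\le1$ and $I\le\kappa A$. For an integer $\ell\ge1$, put

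$$\sigma=4q/\ell^2,\qquad A_\sigma=A+\sigma I,\qquad
\Omega_\nu=\{i:\|p(i)-\ell\nu\|_\infty<\ell\},\quad\nu\in\mathbb Z^3 .$$

Empty sets $\Omega_\nu$ are discarded. Let $R_\nu$ be the restriction to $\Omega_\nu$, and let $F_\nu=R_\nu A_\sigma R_\nu^T$. Since $F_\nu\ge\sigma I$, Theorem 1 supplies a matrix $W_\nu$. We define the preconditioning matrix $C$ by

$$C^{-1}=\sum_\nu R_\nu^TW_\nu R_\nu . \tag{8}$$

The analysis follows the usual additive Schwarz argument [11]. As there is no underlying differential equation, we obtain the stable splitting from the IMS localization formula of mathematical physics (see Simon [24]).

Let $\varphi(t)=\cos(\pi t/2)$ for $|t|<1$, and $\varphi(t)=0$ otherwise. Let $\chi_\nu$ be the diagonal matrix with elements

$$\chi_\nu(i)=\prod_{k=1}^3\varphi\bigl(p_k(i)/\ell-\nu_k\bigr).$$

These vanish outside $\Omega_\nu$, and $\sum_\nu\chi_\nu^2=I$. The matrix $\sum_\nu\chi_\nu A\chi_\nu$ has the elements $a_{ij}\Gamma_{ij}$, where $\Gamma_{ij}=\sum_\nu\chi_\nu(i)\chi_\nu(j)$.

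Two consecutive integers lie in a common interval $[\ell n,\ell(n+1)]$. So if $a_{ij}\ne0$, the subtraction formula for the cosine shows that $\Gamma_{ij}$ is a product of three factors, each equal to $1$ or $\cos(\pi/2\ell)$. Hence

$$0\le1-\Gamma_{ij}\le\frac{3\pi^2}{8\ell^2}<\frac4{\ell^2}.$$

Taking row sums, we find $\|\sum_\nu\chi_\nu A\chi_\nu-A\|\le\sigma$. With $(x,y)_\sigma=(A_\sigma x,y)$ and the corresponding norm, this implies

$$\sum_\nu\|\chi_\nu x\|_\sigma^2\le2\|x\|_\sigma^2\qquad\forall x. \tag{9}$$

Write $x=\sum_\nu x_\nu$ with $x_\nu=\chi_\nu^2x$. Apply (9) first to $\chi_\nu x$, keeping only one term on the left, and then to $x$. This gives

$$\sum_\nu\|x_\nu\|_\sigma^2\le2\sum_\nu\|\chi_\nu x\|_\sigma^2\le4\|x\|_\sigma^2 .$$

The matrix $\Pi_\nu=R_\nu^TF_\nu^{-1}R_\nu A_\sigma$ is the orthogonal projection, in this inner product, onto the vectors supported in $\Omega_\nu$. Therefore

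$$\|x\|_\sigma^2=\sum_\nu(\Pi_\nu x,x_\nu)_\sigma\le2\|x\|_\sigma\Bigl(\sum_\nu\|\Pi_\nu x\|_\sigma^2\Bigr)^{1/2}.$$

For an upper bound, divide the $\nu$ into eight classes according to the parities of their components. Two different sets $\Omega_\nu$ of one class are at distance at least 2, so their projections have orthogonal ranges. Altogether,

$$\tfrac14\|x\|_\sigma^2\le\sum_\nu(\Pi_\nu x,x)_\sigma\le8\|x\|_\sigma^2 .$$

Together with (3) and (8), this shows that

$$\tfrac18A_\sigma^{-1}\le C^{-1}\le12A_\sigma^{-1}.$$

Moreover $A\le A_\sigma\le(1+\sigma\kappa)A$. Finally, the orders $r_\nu=|\Omega_\nu|$ satisfy $\sum_\nu r_\nu\le8N$ and $r_\nu\le\min\{8b\ell^3,N\}$. Summing the costs in Theorem 1, we arrive at the following.

**Theorem 2.** *Let $A$ be a Hermitian positive definite mesh matrix satisfying (i), and let $\ell\ge1$ be an integer. In an expected $O(N\ell^\tau)$ exact operations one can construct a Hermitian positive definite preconditioner with*

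$$\kappa(C^{-1}A)\le96\left(1+\frac{4q\kappa}{\ell^2}\right).$$

*The matrix $C^{-1}$ is represented by $O(N\ell^{1/2})$ numbers and applied in $O(N\ell^{1/2})$ operations. In these three counts, $\ell$ may be replaced by $\min\{\ell,N^{1/3}\}$.*

## 7. CONVERGENCE ACCELERATION

By the Chebyshev estimate (cf. [1], Sections 3 and 6), the preconditioned conjugate gradient method reduces the error in the norm $(Ax,x)^{1/2}$ by a factor $\varepsilon\in(0,1)$ within

$$\left\lceil\tfrac12\sqrt{\kappa(C^{-1}A)}\,\ln\frac2\varepsilon\right\rceil$$

iterations. By Theorem 2, the work for one right-hand side is thus

$$O\!\left(N\left[\ell^{1/2}+(\kappa/\ell)^{1/2}\right]\ln\frac2\varepsilon\right). \tag{10}$$

If many systems with the same matrix are to be solved, we take $\ell=\lceil\kappa^{1/2}\rceil$. The condition number $\kappa(C^{-1}A)$ is then bounded. For a single system we balance (10) against the set-up cost $O(N\ell^\tau)$, by taking $\ell=\lceil\kappa^{1/(2\tau+1)}\rceil$. These two choices give the main result.

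**Theorem 3.** *Let $A$ be a Hermitian positive definite mesh matrix of order $N$, let a number $\kappa$ satisfying (i) be given, and let $\tau$ satisfy (7). In exact arithmetic, $Au=f$ can be solved to relative error $\varepsilon$ in the energy norm within either of the following bounds, whose constants depend only on $b$ and $\tau$.*

*(a) After a set-up of expected cost $O(N\kappa^{\tau/2})$, independent of $f$ and $\varepsilon$, each right-hand side requires*

$$O\!\left(N\min\{\kappa^{1/4},N^{1/6}\}\,\ln\frac2\varepsilon\right)\ \text{operations.}$$

*(b) With the set-up included, the expected number of operations is*

$$O\!\left(N\kappa^{\tau/(2\tau+1)}\ln\frac2\varepsilon\right).$$

The exponent in (b) is $2/5$ with Strassen's multiplication, and less than $0.389$ with the bound of [22]. With the bound of [23] it is $3/8+\zeta$, for arbitrarily small $\zeta>0$.

Now let $B$ be any non-singular mesh matrix. Then $B^*B$ couples positions at distance at most 2. It is thus a positive definite mesh matrix for the positions $\lfloor p(i)/2\rfloor$, with $8b$ in place of $b$, and it is formed in $O(N)$ operations. For the normal equations, the energy norm of the error equals the norm of the residual in $Bu=f$. Theorem 3 with $\kappa=k^2$ therefore has the following consequence.

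**Corollary.** *Let $B$ be a non-singular mesh matrix, not necessarily Hermitian, and let $k\ge\|B\|\,\|B^{-1}\|$ be given. A vector $u$ with $\|Bu-f\|\le\varepsilon\|f\|$ can be found in an expected $O(Nk^{2\tau/(2\tau+1)}\ln(2/\varepsilon))$ exact operations. After a set-up of expected cost $O(Nk^\tau)$, each right-hand side requires $O(Nk^{1/2}\ln(2/\varepsilon))$ operations.*

The first exponent is $4/5$ for $\tau=2$, and $3/4+\zeta$ with [23]. For conjugate gradients on the normal equations it is 1.

## 8. DISCRETIZED PROBLEMS IN THREE DIMENSIONS

Consider a difference scheme with a fixed stencil, or finite elements of fixed degree on a quasi-uniform mesh of width $h$, with a fixed number of unknowns per node. Cover space by cubes whose side is the largest distance between coupled nodes, and let $p(i)$ label the cube containing unknown $i$. The resulting matrix is a mesh matrix, whatever the coefficients, the region and the local boundary conditions.

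Suppose that it is positive definite, that $N$ is of order $h^{-3}$, and that $\kappa=O(h^{-2})$. The table gives the orders of the operation bounds for a fixed accuracy. Entries in brackets use $\omega_0\le9/4$.

| Method | Further hypothesis | Set-up | Each right-hand side |
|---|---|---|---|
| Conjugate gradients [2] | none | $N$ | $N^{4/3}$ |
| Nested dissection [10] | none | $N^2$ $\ [N^{3/2+\zeta}]$ | $N^{4/3}$ |
| SSOR with conjugate gradients [1] | (ii), $K$ bounded | $N$ | $N^{7/6}$ |
| Theorem 3(a) | none | $N^{5/3}$ $\ [N^{3/2+\zeta}]$ | $N^{7/6}$ |
| Theorem 3(b) | none | $N^{19/15}$ $\ [N^{5/4+\zeta}]$ | $N^{19/15}$ $\ [N^{5/4+\zeta}]$ |

The results have three limitations.

First, the exponent $1/4$ is reached only after the set-up, and the preconditioner needs more than linear storage. Where (ii) holds, SSOR remains cheaper for a single system. The methods of [5–7] are cheaper still where their hypotheses hold.

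Second, the gain depends on the dimension. In $n\ge3$ dimensions the same construction would cost $\ell^{(n-2)/2}$ operations per unknown and save a factor $\ell$ in iterations. It gives nothing for $n\ge4$.

Third, marching divides by the small pivot $\delta$, and intermediate quantities may grow exponentially with the length of a sweep. The Hankel matrices may also be very ill-conditioned. The theorems bound the number of exact operations only. We do not know whether an exponent below $1/2$ can be attained for all positive definite mesh matrices by a numerically stable method.
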